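# On the summability of errors in Hybrid Proximal Point methods for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gárciga Otero, Iusem and Svaiter showed that the hybrid projection and extragradient methods can accept nonsummable errors when applied to a convex function with minimizers. We prove that this never happens in finite dimension, for any relative tolerance $\sigma<1$ and any regularization parameters. In infinite dimension we assume tolerances bounded away from $1$ and parameters that are nonincreasing up to a constant factor. We then determine the worst-case sum of the first $N$ errors up to constant factors, which gives a necessary and sufficient condition for summability.

**Keywords:** proximal point method, hybrid steps, relative error, summable errors, finite length.

## 1 Introduction

The Proximal Point method was developed by Martinet [12] and Rockafellar [13]. Let $H$ be a real Hilbert space and let $g:H\to\mathbb R\cup\{\infty\}$ be proper, closed and convex. We assume throughout that $g$ has minimizers. Given parameters $\lambda_k>0$, the exact method iterates $z^{k+1}=P_k(z^k)$, where
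$$P_k=(I+t_k\partial g)^{-1},\qquad t_k=1/\lambda_k .$$

The analysis in [13] allows inexact resolvents if the errors are summable. Solodov and Svaiter [15, 16] replaced this requirement by a relative test followed by a correction. We allow the tolerance to vary, with $0\le\sigma_k\le\sigma<1$. At iteration $k$ one finds $\tilde z^k,v^k$ such that
$$v^k\in\partial g(\tilde z^k),\qquad v^k+\lambda_k(\tilde z^k-z^k)=e^k. \tag{1}$$
The *extragradient method* requires and sets
$$\|e^k\|\le\sigma_k\lambda_k\|\tilde z^k-z^k\|,\qquad z^{k+1}=z^k-t_kv^k. \tag{2}$$
The *projection method* requires and sets
$$\|e^k\|\le\sigma_k\max\{\|v^k\|,\lambda_k\|\tilde z^k-z^k\|\},\qquad z^{k+1}=z^k-\frac{\langle v^k,z^k-\tilde z^k\rangle}{\|v^k\|^2}v^k, \tag{3}$$
with $z^{k+1}=z^k$ if $v^k=0$. A *run* is any sequence of admissible choices, and its errors are
$$\epsilon_k=\|\tilde z^k-P_k(z^k)\|.$$

Gárciga Otero, Iusem and Svaiter [7] asked whether the correction is needed and whether $\sum\epsilon_k$ turns out to be finite a posteriori. We are concerned with the second matter. Their Theorem 1(ii) gives a function on $\ell^2\times\mathbb R$ for which $\sum\epsilon_k=\infty$ can occur with any constant positive tolerance and any bounded $\{\lambda_k\}$. It is built on Güler's example [8] of weak but not strong convergence. Two questions remain:

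1.) Can the errors be nonsummable in finite dimension?

2.) In infinite dimension, how large can their partial sums be, and which tolerances make them summable?

The closest results on question (1.) concern descent methods. In $\mathbb R^d$, exact proximal sequences have finite length because they are self-contracted [5], a line of work going back to Manselli and Pucci [11]. See [2] for other algorithms and [6] for relaxations of self-contractedness. Descent methods with relative errors have finite length under the Kurdyka–Łojasiewicz inequality [1], but a convex function on $\mathbb R^2$ can violate that inequality [3].

Hybrid runs need not be self-contracted, and the values $g(\tilde z^k)$ need not decrease. For $g(x)=|x|$, $\sigma_k=3/4$ and step sizes $7/4$, $21/16$, $1/16$, method (2) allows
$$(z^0,z^1,z^2)=(1,-\tfrac34,\tfrac9{16}),\qquad(\tilde z^0,\tilde z^1,\tilde z^2)=(0,0,\tfrac12).$$
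We nevertheless answer question (1.) negatively, with no further assumption on $g$ or $\{\lambda_k\}$. The proof rests on a length bound that allows the level sets to be visited in any order.

As for question (2.), the basic estimates of [15, 16] give $\sum\|\tilde z^k-z^k\|^2<\infty$. Hence $\sum\sigma_k^2<\infty$ is sufficient; this condition was used without hybrid steps by Han and He [10]. It is far from necessary. Put
$$T_k=\sum_{j=0}^kt_j,\qquad S_N=\sum_{k=0}^N\frac{\sigma_kt_k}{T_k^2}\sum_{j=0}^k\sigma_jt_j,\qquad S=\lim_{N\to\infty}S_N ,$$
and suppose that, for some $K\ge1$,
$$\lambda_k\le K\lambda_j\quad\text{whenever } j\le k. \tag{4}$$
This covers nonincreasing parameters, and parameters bounded above and away from zero. Under (4), we show that in infinite dimension the worst value of $\sum_{k\le N}\epsilon_k$, starting at unit distance from the minimizers, has exact order $\sqrt{S_N}$. The lower bound uses a quadratic with geometric spectrum, in the spirit of the path length bounds of Gupta, Balakrishnan and Ramdas [9].

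## 2 Answering the two questions

We write
$$u^k=z^k-\tilde z^k,\quad s_k=\|u^k\|,\quad w_k=\|v^k\|,\quad E^k=t_ke^k=t_kv^k-u^k,\quad c=\sqrt{1-\sigma^2},$$
and $r=\operatorname{dist}(z^0,\operatorname{argmin}g)$. The first proposition collects standard facts (cf. [15, 16]).

**Proposition 1.**

a) *For both methods, $\epsilon_k\le\|E^k\|\le\sigma_ks_k/(1-\sigma)$.*

b) *A run of the projection method is also a run of the extragradient method, with the same $z^k,\tilde z^k,v^k,\sigma_k$ and with step sizes $\tau_k\in[c(1-\sigma)t_k,\ t_k/(1-\sigma)]$.*

c) *For the extragradient method,*
$$(1-\sigma)s_k\le t_kw_k\le2s_k,\qquad 2t_k\langle v^k,u^k\rangle-t_k^2w_k^2\ge c^2s_k^2, \tag{5}$$
*and, for all $y\in\operatorname{dom}g$,*
$$\|z^{k+1}-y\|^2\le\|z^k-y\|^2-c^2s_k^2-2t_k\big(g(\tilde z^k)-g(y)\big). \tag{6}$$

*Proof.* Both tests imply $\|t_kv^k-u^k\|\le\sigma_k\max\{t_kw_k,s_k\}$. So either both vectors vanish, or their norms are within a factor $1/(1-\sigma)$ of each other and they form an acute angle with sine at most $\sigma_k$. Since $\tilde z^k=P_k(z^k+E^k)$ and $P_k$ is nonexpansive, (a) follows.

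For (b), take $\tau_k=\langle v^k,u^k\rangle/w_k^2$, or $\tau_k=t_k$ if $v^k=0$. The angle bound gives $\|\tau_kv^k-u^k\|\le\sigma_ks_k$ and $cs_k\le\tau_kw_k\le s_k$.

For (c), we have $\|E^k\|\le\sigma s_k$ and $2t_k\langle v^k,u^k\rangle-t_k^2w_k^2=s_k^2-\|E^k\|^2$, which gives (5). Finally,
$$\|z^k-y\|^2-\|z^{k+1}-y\|^2=2t_k\langle v^k,\tilde z^k-y\rangle+2t_k\langle v^k,u^k\rangle-t_k^2w_k^2,$$
and (6) follows from the subgradient inequality. □

The next result is purely geometric. The numbers $f_k$ in it are not assumed to be monotone.

**Proposition 2.** *For $d\ge1$ and $c\in(0,1]$ there is a constant $C(d,c)$ with the following property. Let $z^0,\dots,z^N$ and $y^0,\dots,y^{N-1}$ be points of $\mathbb R^d$, and let $f_0,\dots,f_{N-1}$ be real numbers. Put $s_k=\|z^k-y^k\|$ and assume that, for all $j,k$,*
$$f_j\le f_k\ \Longrightarrow\ \|z^{k+1}-y^j\|^2\le\|z^k-y^j\|^2-c^2s_k^2. \tag{7}$$
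*Then $\sum_ks_k\le C(d,c)\operatorname{diam}\{z^0,\dots,z^N\}$.*

*Proof.* Call such a system a *path*. Put $h_k=\|z^{k+1}-z^k\|$, $\beta=2/c^2$ and $B=1+\beta$. Taking $j=k$ in (7) gives $\|z^{k+1}-y^k\|\le s_k$ and $c^2s_k^2\le2s_kh_k$. Hence
$$h_k\le2s_k,\qquad s_k\le\beta h_k .$$
We may therefore delete the steps with $h_k=0$ and define the *directions* $\xi_k=(z^{k+1}-z^k)/h_k$.

A *block* $I$ is a set of consecutive steps $a,\dots,b-1$, with vertices $z^a,\dots,z^b$. It is again a path. Let $\ell(I)=\sum_{k\in I}h_k$, and let $D(I)$ be the diameter of the set of vertices. It suffices to bound $\ell/D$.

*Step 1: the lowest point of a block.* Let $j\in I$ minimize $f_j$ over $I$, and call $y=y^j$ the lowest point of $I$. By (7), $\|z^k-y\|$ is nonincreasing for $a\le k\le b$. Since also $\|z^j-y\|\le\beta h_j$, we have
$$\|z^k-y\|\le BD(I)\quad(a\le k\le b),\qquad\langle\xi_k,z^k-y\rangle\le0\quad(k\in I). \tag{8}$$
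Summing (7), and using $D(I)\le2\|z^a-y\|$ and $\|z^b-y\|\le\beta h_j$, we also get
$$\sum_{k\in I}h_k^2\le2\beta B^2D(I)^2,\qquad D(I)\le2\|z^a-z^b\|+2\beta\max_{k\in I}h_k. \tag{9}$$

*Step 2: for each $\theta>0$ there is $Q=Q(d,c,\theta)$ such that, if $I$ is the union of $Q$ consecutive nonempty blocks, one of them has diameter at most $\theta D(I)$.*

Normalize $D(I)=1$. By (9), at most $Q_1$ steps are longer than $\theta/(4\beta)$, where $Q_1$ depends only on $c,\theta$. A unit ball can be covered by $Q_2=Q_2(d,\theta)$ sets of diameter at most $\theta/4$. Take $Q=(Q_1+1)Q_2$.

Some group of $Q_2$ consecutive blocks then contains no long step. Two of its $Q_2+1$ block endpoints are within $\theta/4$ of each other. By (9), the block between them has diameter at most $\theta$, and it contains one of the given blocks.

*Step 3: a minimal set of directions.* Call a closed subset $X$ of the unit sphere *good* if there are a relatively open set $U\supset X$ and $M<\infty$ such that $\ell\le MD$ for every path with all directions in $U$. The empty set is good. We must show that the whole sphere is good, so suppose it is not.

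If the intersection of a totally ordered family of closed sets is good, then by compactness some member lies in the corresponding $U$ and is good too. Zorn's lemma therefore gives a closed set $X$ that is not good, but whose proper closed subsets are all good.

Choose paths $\Gamma_m$ with directions in $U_m=\{\xi:\operatorname{dist}(\xi,X)<1/m\}$ and with $\ell(\Gamma_m)>mD(\Gamma_m)$. Let $\nu_m$ be the probability measure on the sphere that gives weight $h_k/\ell(\Gamma_m)$ to each direction $\xi_k$ of $\Gamma_m$. Along a subsequence, $\nu_m$ converges weakly to a probability measure $\nu$ supported in $X$. Its barycenter is $0$, because $\|\int\xi\,d\nu_m\|\le D(\Gamma_m)/\ell(\Gamma_m)$.

Let $V$ be the span of $\operatorname{supp}\nu$, and let $\pi,\pi'$ be the orthogonal projections onto $V$ and $V^\perp$. Put $\ell'(I)=\sum_{k\in I}h_k\|\pi'\xi_k\|$. Since $\int\|\pi'\xi\|\,d\nu=0$,
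$$D(\Gamma_m)+\ell'(\Gamma_m)=o\big(\ell(\Gamma_m)\big). \tag{10}$$

For a unit vector $x\in V$, the function $\langle\cdot,x\rangle$ has $\nu$-mean zero and does not vanish identically on $\operatorname{supp}\nu$. So it is positive somewhere on that set. By compactness there are $\zeta^1,\dots,\zeta^p\in\operatorname{supp}\nu$ and $\kappa\in(0,1]$ with
$$\max_i\langle\zeta^i,x\rangle\ge\kappa\|\pi x\|\qquad(x\in\mathbb R^d). \tag{11}$$

Put $\eta=\kappa^2/(64B)$, and let $O_i$ be the open ball of radius $\eta$ about $\zeta^i$. Call a block *complete* if it has a direction in every $O_i$. Each $X\setminus O_i$ is a proper closed subset of $X$, hence good. By compactness, its corresponding open set contains $U_m\setminus O_i$ for all large $m$. Thus there is $M$, independent of $m$, such that for large $m$ every incomplete block of $\Gamma_m$ satisfies $\ell\le MD$.

Starting from the first step, cut $\Gamma_m$ into successive shortest complete blocks $I_1,\dots,I_q$ and an incomplete, possibly empty, remainder. Each $I_j$ becomes incomplete when its last step is removed. With $D_j=D(I_j)$, it follows that
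$$\ell(\Gamma_m)\le(M+1)\sum_{j=1}^qD_j+MD(\Gamma_m). \tag{12}$$

*Step 4: contraction of complete blocks.* Take $Q$ from Step 2 with $\theta=\kappa^2/32$, and fix $\gamma>0$ with $2\sqrt{2B\gamma}+\gamma\le\kappa/32$. For $1\le j\le q-Q$ let $W_j=I_j\cup\dots\cup I_{j+Q}$. We claim that
$$D_{j+Q}\le\tfrac12D_j+\ell'(W_j)/\gamma. \tag{13}$$
Normalize $D(W_j)=1$. The claim is clear if $\ell'(W_j)>\gamma$, so assume $\ell'(W_j)\le\gamma$.

Let $y$ be the lowest point of $W_j$, and put $\rho(z)=\|\pi(z-y)\|$. If the vertex $z'$ of $W_j$ comes after the vertex $z$, then $\|z'-y\|\le\|z-y\|\le B$ and $\|\pi'(z'-z)\|\le\gamma$. Therefore
$$\rho(z')^2\le\rho(z)^2+2B\gamma. \tag{14}$$

Let $I$ be one of the complete blocks forming $W_j$, with first vertex $z$. By (11), choose $i$ with $\langle\zeta^i,z-y\rangle\ge\kappa\rho(z)$, and then $k\in I$ with $\xi_k\in O_i$. Applying (8) to $W_j$,
$$\kappa\rho(z)\le\langle\zeta^i,z-z^k\rangle+\langle\zeta^i-\xi_k,z^k-y\rangle+\langle\xi_k,z^k-y\rangle\le D(I)+\eta B .$$
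By this and (14), the vertices of $W_j$ from $z$ onward form a set of diameter at most
$$2\rho(z)+2\sqrt{2B\gamma}+\gamma\le\frac{2D(I)}\kappa+\frac\kappa{16}. \tag{15}$$

For $I=I_j$ that diameter is $1$, so $D_j\ge\kappa/4$. By Step 2, some $I$ among $I_{j+1},\dots,I_{j+Q}$ has $D(I)\le\kappa^2/32$. For this $I$, (15) gives $D_{j+Q}\le\kappa/8\le D_j/2$. This proves (13).

Each step belongs to at most $Q+1$ of the sets $W_j$. Summing (13), and bounding the first $Q$ diameters by $D(\Gamma_m)$, we obtain
$$\sum_{j=1}^qD_j\le2QD(\Gamma_m)+\frac{2(Q+1)}\gamma\,\ell'(\Gamma_m).$$
Since $M,Q,\gamma$ do not depend on $m$, this inequality and (12) contradict (10). □

We turn to an estimate that does not involve the dimension. Its proof borrows three classical devices: the time-weighted energy estimate for subgradient flows [4], Widman's hole-filling argument [17], and a simple case of Sawyer's duality for decreasing functions [14]. All three are carried out in full below.

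**Proposition 3.** *Under (4), every run of the extragradient method satisfies*
$$\sum_{k=0}^N\sigma_ks_k\le C\,r\sqrt{S_N}\qquad\text{for all }N,$$
*where $C$ depends only on $K$ and $\sigma$.*

*Proof.* The letter $C$ denotes constants depending only on $K$ and $\sigma$. Assume $\min g=0$. We shall use $z^{k+1}=\tilde z^k-E^k$, $\|E^k\|\le C\sigma_kt_kw_k$, and $t_j\le Kt_k$ for $j\le k$.

*Step 1: a decreasing quantity.* Let $G_\mu(z)=\min_y\{g(y)+\|y-z\|^2/(2\mu)\}$ be the Moreau envelope, which is nonnegative and nonincreasing in $\mu$. Put
$$\mu_k=c^{-2}\max_{j\le k}t_j,\qquad\varphi_k=G_{\mu_k}(z^{k+1}),$$
so that $t_k/c^2\le\mu_k\le Kt_k/c^2$.

Fix $k$ and omit it from $t,\mu,u,v,s,w$. The minimum defining $G_\mu(z^k)$ is attained at $y=z^k-\mu p$, with $p\in\partial g(y)$. Using the same $y$ for $z^{k+1}$ gives
$$G_\mu(z^k)-G_\mu(z^{k+1})\ge t\langle p,v\rangle-\frac{t^2w^2}{2\mu}.$$
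Monotonicity of $\partial g$ gives $\langle v-p,\mu p-u\rangle\ge0$. Hence
$$\mu\langle p,v\rangle\ge\langle v,u\rangle+\mu\|p\|^2-\langle p,u\rangle\ge\langle v,u\rangle-\frac{s^2}{4\mu}.$$
By (5), the decrease of $G_\mu$ is at least $c^2s^2/(2\mu)-ts^2/(4\mu^2)\ge c^2s^2/(4\mu)$. Since $\mu_{k-1}\le\mu_k$, we obtain
$$t_kw_k^2\le C(\varphi_{k-1}-\varphi_k)\qquad(k\ge1). \tag{16}$$
Also,
$$\varphi_k\le g(\tilde z^k)+\frac{\|E^k\|^2}{2\mu_k}. \tag{17}$$

Summing (6) at the minimizer nearest to $z^0$ gives $\sum\big(c^2s_k^2+2t_kg(\tilde z^k)\big)\le r^2$. By (17), $\sum t_k\varphi_k\le Cr^2$. Now multiply (16) by $T_{k-1}$, sum by parts, and add $\sum t_k^2w_k^2\le4\sum s_k^2$. The result is
$$\sum_{k\ge0}T_kt_kw_k^2\le Cr^2. \tag{18}$$

*Step 2: excursions above a level.* Suppose that $m<n$ and $w_m\le L<w_k$ for $m<k\le n$. The affine minorant of $g$ at $\tilde z^m$ gives
$$\varphi_n\ge g(\tilde z^m)+\langle v^m,z^{n+1}-\tilde z^m\rangle-\tfrac12\mu_nw_m^2 .$$
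Here $z^{n+1}-\tilde z^m=-E^m-\sum_{k=m+1}^nt_kv^k$. By (17),
$$\varphi_m-\varphi_n\le L\sum_{k=m+1}^nt_kw_k+\frac{\|E^m\|^2}{2\mu_m}+L\|E^m\|+\tfrac12\mu_nL^2 .$$
The last three terms add up to at most $C(t_m+t_n)L^2\le CLt_nw_n$. By (16), there is $C_1=C_1(K,\sigma)\ge2$ with
$$\sum_{k=m+1}^nt_kw_k^2\le C_1L\sum_{k=m+1}^nt_kw_k. \tag{19}$$

*Step 3: replacing $w_k$ by its running minimum.* Let $\omega_k=\min_{j\le k}w_j$. We show that
$$\sum_{k=0}^N\sigma_kt_kw_k\le C\sum_{k=0}^N\sigma_kt_k\omega_k. \tag{20}$$
Split $\{0,\dots,N\}$ into intervals, starting a new one at each index $m$ with $w_m=\omega_m$. It suffices to treat one such interval $\{m,\dots,n\}$. On it, $\omega_k$ has the constant value $\omega=w_m$, and $w_k>\omega$ for $k>m$. If $\omega=0$, then (19) with $L=0$ forces $n=m$, and there is nothing to prove.

Let $\omega>0$. For $L\ge\omega$ define
$$F(L)=\sum_{m<k\le n,\ w_k>L}t_kw_k^2 .$$
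Apply (19) to each maximal string of consecutive indices in this sum. On the right-hand side, $C_1Lw_k$ is at most $w_k^2/2$ when $w_k>2C_1L$, and at most $C_1w_k^2$ otherwise. Thus
$$F(L)\le\tfrac12F(2C_1L)+C_1\big(F(L)-F(2C_1L)\big),$$
that is,
$$F(2C_1L)\le\vartheta F(L),\qquad\vartheta=\frac{C_1-1}{C_1-1/2}<1. \tag{21}$$

Next, the subgradient inequality gives
$$\sum_{k=m+1}^n\langle v^k,\tilde z^{k-1}-\tilde z^k\rangle\le g(\tilde z^m)-g(\tilde z^n)\le\sum_{k=m+1}^n\langle v^m,\tilde z^{k-1}-\tilde z^k\rangle .$$
Substitute $\tilde z^{k-1}-\tilde z^k=t_kv^k+E^{k-1}-E^k$ and use $\|v^k-v^m\|\le2w_k$. This yields
$$\tfrac12F(2\omega)\le\sum_{k=m+1}^nt_kw_k(w_k-\omega)\le2\sum_{k=m+1}^nw_k\big(\|E^{k-1}\|+\|E^k\|\big).$$
Since $2w_{k-1}w_k\le w_{k-1}^2+w_k^2$, the right-hand side is at most
$$C\sum_{k=m}^n\sigma_kt_kw_k^2+C\sum_{k=m+1}^n\sigma_{k-1}t_{k-1}w_k^2 .$$
Put $a=\sum_{k=m}^n\sigma_kt_k$. For any $L\ge\omega$, separate the terms with $w_k\le L$ from the others, and use $t_{k-1}\le Kt_k$ in the latter. We get
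$$F(2\omega)\le C_2\big(L^2a+F(L)\big),\qquad C_2=C_2(K,\sigma).$$
Choose an integer $i\ge1$, depending only on $K$ and $\sigma$, with $C_2\vartheta^i\le1/2$, and take $L=2\omega(2C_1)^i$. By (21), $C_2F(L)\le F(2\omega)/2$, so $F(2\omega)\le C\omega^2a$. Consequently
$$\sum_{k=m}^n\sigma_kt_kw_k\le2\omega a+\frac{F(2\omega)}{2\omega}\le C\omega a,$$
which proves (20).

*Step 4: duality.* Put $a_k=\sigma_kt_k$, $T_{-1}=0$, and
$$\Delta_j=T_j^2-T_{j-1}^2\le2T_jt_j,\qquad R_j=\sum_{k=j}^N\frac{a_k}{T_k^2}.$$
As $\{\omega_k\}$ is nonincreasing, $\omega_kT_k^2\le\sum_{j\le k}\Delta_j\omega_j$. Hence
$$\sum_{k=0}^Na_k\omega_k\le\sum_{j=0}^N\Delta_j\omega_jR_j\le\Big(\sum_{j=0}^N\Delta_j\omega_j^2\Big)^{1/2}\Big(\sum_{j=0}^N\Delta_jR_j^2\Big)^{1/2}.$$
The first factor is at most $Cr$, by (18). The square of the second equals $\sum_{k,l\le N}a_ka_l/T_{\max(k,l)}^2$, which is at most $2S_N$. Together with (20) and (5), this completes the proof. □

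We can now answer both questions.

**Theorem 1.** *Let $\lambda_k>0$ and $0\le\sigma_k\le\sigma<1$. Items (i)–(iii) hold for each of the two hybrid methods. In (i) and (ii), $g$ is any proper, closed and convex function with minimizers, and the run is arbitrary.*

i) *If $\dim H=d<\infty$, there is a constant $C$, depending only on $d$ and $\sigma$, such that*
$$\sum_{k=0}^\infty\|\tilde z^k-z^k\|\le Cr .$$
*In particular, $\sum\epsilon_k<\infty$.*

ii) *If (4) holds, then in any $H$ and for every $N$,*
$$\sum_{k=0}^N\epsilon_k\le C(K,\sigma)\,r\sqrt{S_N}.$$

iii) *If $\dim H=\infty$, there is a continuous convex quadratic function $g$, with a unique minimizer and independent of $\{\lambda_k\}$ and $\{\sigma_k\}$, having the following properties. If $S=\infty$, some run has $\sum\epsilon_k=\infty$. If $\lambda_0\le1$, then for each $N$ some run with $r=1$ has $\sum_{k\le N}\epsilon_k\ge\sqrt{S_N}/51$.*

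iv) *For the function in (iii), there are parameters $\lambda_k\le1$ and nonincreasing tolerances $\sigma_k\le1/2$ such that $S<\infty$, while some run of the extragradient method has $\sum\epsilon_k=\infty$.*

*Consequently, under (4), the errors are summable for every such $g$ and every run if and only if $\dim H<\infty$ or $S<\infty$.*

*Proof.* For (i), Proposition 1(b) allows us to assume that the run is an extragradient run. By (6), condition (7) holds with $y^k=\tilde z^k$ and $f_k=g(\tilde z^k)$. Also by (6), all iterates lie within distance $r$ of the minimizer nearest to $z^0$. Apply Proposition 2 to each initial segment of the run, and then use Proposition 1(a).

For (ii), replacing $t_k$ by the step sizes $\tau_k$ of Proposition 1(b) changes $K$ and $S_N$ by factors bounded in terms of $\sigma$. So Proposition 3 bounds $\sum_{k\le N}\sigma_ks_k$ for both methods, and Proposition 1(a) finishes the proof.

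For (iii), choose an orthonormal sequence $\{\mathbf e_n\}_{n\ge0}$ in $H$. Define $A\mathbf e_n=2^{-n}\mathbf e_n$, let $A$ be the identity on the orthogonal complement, and put $g(z)=\frac12\langle Az,z\rangle$. All our runs stay in the closed span of the $\mathbf e_n$, and $z_n$ denotes $\langle z,\mathbf e_n\rangle$.

At iteration $k$ take
$$t_k'=\frac{t_k}{1+\sigma_k},\qquad\tilde z^k=(I+t_k'A)^{-1}z^k,\qquad v^k=A\tilde z^k .$$
Then $u^k=t_k'v^k$ and $E^k=\sigma_ku^k$, so both tests are passed. The projection method sets $z^{k+1}=z^k-t_k'v^k$, and the extragradient method sets $z^{k+1}=z^k-t_kv^k$. In either case, coordinate $n$ is multiplied by a number in $[1-2^{-n}t_k,1]$.

For $n\in\mathbb Z$ let
$$J_n=\{k:2^{n-2}<T_k\le2^{n-1}\},\qquad b_n=2^{-n}\sum_{k\in J_n}\sigma_kt_k\le\tfrac12 .$$
If $n\ge0$ and $k\in J_n$, then $2^{-n}T_k\le1/2$, and therefore $|z^k_n|\ge|z_n^0|/2$. Comparing the $n$-th coordinates of $\tilde z^k$ and $P_k(z^k)$ gives
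$$\epsilon_k\ge\frac{2^{-n}(t_k-t_k')\,|z_n^k|}{(1+2^{-n}t_k')(1+2^{-n}t_k)}\ge\frac{2^{-n}\sigma_kt_k\,|z_n^0|}9 .$$
Hence
$$\sum_k\epsilon_k\ge\frac19\sum_{n\ge0}b_n|z_n^0|. \tag{22}$$
On the other hand, grouping the terms of $S$ according to the sets $J_n$ gives
$$S\le16\sum_n\sum_{i\le n}2^{i-n}b_ib_n\le32\sum_{n\in\mathbb Z}b_n^2. \tag{23}$$

Only finitely many $b_n$ with $n<0$ are nonzero. So if $S=\infty$, then $(b_n)_{n\ge0}\notin\ell^2$, and some $z^0$ makes the right-hand side of (22) infinite.

If $\lambda_0\le1$, then $b_n=0$ for all $n<0$. Restrict all sums over $k$, including those defining $b_n$, to $k\le N$. If $S_N>0$, take $z^0_n=b_n/\|b\|$. Then (22) and (23) give the lower bound $\sqrt{S_N}/(9\sqrt{32})\ge\sqrt{S_N}/51$.

For (iv), group the iterations into episodes $m=2,3,\dots$. Episode $m$ uses the tolerance $1/m$ and the step sizes
$$2^{n_m},\ 1,\ 2,\ 4,\ \dots,\ 2^{m^4-1}.$$
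The integer $n_m$ is chosen so that $2^{n_m}\ge m(2^{m^4}+\Theta_m)$, where $\Theta_m$ is the sum of all earlier step sizes. Throughout the episode, $T_k\ge2^{n_m}$ and $\sum_{j\le k}\sigma_jt_j\le2^{n_m+1}/m$. Its contribution to $S$ is thus at most $4/m^2$, so $S<\infty$.

Given $E^k$, put $\tilde z^k=P_k(z^k+E^k)$ and $v^k=A\tilde z^k$. The test in (2) holds whenever
$$\|E^k\|\le\tfrac12\sigma_k\|z^k-P_k(z^k)\|, \tag{24}$$
because then $s_k\ge\frac12\|z^k-P_k(z^k)\|$. The next iterate is
$$z^{k+1}=P_k(z^k)-t_kA(I+t_kA)^{-1}E^k .$$
Start at $z^0=\sum_m\mathbf e_{n_m}/m$, and use only vectors $E^k$ with nonpositive coordinates. The iterates then have nonnegative coordinates. Over consecutive steps of total size at most $2^n$, coordinate $n$ keeps at least the fraction $\exp(-1)>1/3$ of its value.

At the first step of episode $m$ we therefore have $z^k_{n_m}\ge1/(3m)$, so $\|z^k-P_k(z^k)\|\ge1/(6m)$. Thus (24) allows
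$$E^k=-\frac1{12m^4}\sum_{i<m^4}\mathbf e_i .$$
After this step, every coordinate $i<m^4$ is at least $1/(24m^4)$.

At the later step of size $2^i$, coordinate $i$ is still at least $1/(72m^4)$, so $\|z^k-P_k(z^k)\|\ge1/(144m^4)$. Now (24) allows $E^k=-\mathbf e_i/(288m^5)$, which gives $\epsilon_k=1/(576m^5)$. There are $m^4$ such steps, so the errors of episode $m$ add up to at least $1/(576m)$. Hence $\sum\epsilon_k=\infty$.

The final assertion follows from (i), (ii) and (iii). □

**Remark:** For a constant tolerance $\sigma>0$ and bounded $\{\lambda_k\}$, we have $S=\sigma^2\sum t_k/T_k=\infty$. So item (iii) contains Theorem 1(ii) of [7], with a smooth quadratic in place of Güler's function and in every infinite dimensional space. Item (i) shows that no other space will do. The normalization $\lambda_0\le1$ in (iii) can always be achieved by multiplying $g$ and all $\lambda_k$ by the same constant.

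**Remark:** Let $\dim H=\infty$ and let $\lambda_k$ be constant. Then
$$S_N=\sum_{k=0}^N\frac{\sigma_k(\sigma_0+\dots+\sigma_k)}{(k+1)^2}.$$
For a constant positive tolerance, the worst-case sum of the first $N$ errors has order $\sqrt{\log N}$. For $\sigma_k=\sigma(\log(k+3))^{-p}$ with $\sigma,p>0$, summability is guaranteed exactly when $p>1/2$. The tolerances need not tend to zero: $S<\infty$ if $\sigma_k=\sigma$ when $k$ is a square and $\sigma_k=0$ otherwise.

**Remark:** In (i), and in (ii) when $S<\infty$, the proofs bound $\sum\sigma_ks_k$. Since $\|z^{k+1}-\tilde z^k\|\le\sigma_ks_k$, the distances $\|z^{k+1}-P_k(z^k)\|$ are then summable as well. So are the residuals $\|e^k\|$, if $\{\lambda_k\}$ is bounded. The length bound in (i) also holds for extragradient steps in which $v^k$ is only a $\delta_k$-subgradient at $\tilde z^k$ and $\|E^k\|^2+2t_k\delta_k\le\sigma^2s_k^2$, because (6) remains valid.

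**Remark:** The constant in (i) comes from a compactness argument, and we have no explicit value for it. Item (iv) shows that (4) cannot be weakened to boundedness of $\{\lambda_k\}$ in (ii). For parameters violating (4) in infinite dimension, we prove only that $S<\infty$ is necessary.

## References

[1] Attouch, H., Bolte, J., Svaiter, B.F. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* **137** (2013) 91-129.

[2] Böhm, A., Daniilidis, A. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201.

[3] Bolte, J., Daniilidis, A., Ley, O., Mazet, L. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society* **362** (2010) 3319-3363.

[4] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland (1973).

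[5] Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis* **25** (2015) 1211-1239.

[6] Daniilidis, A., Deville, R., Durand-Cartagena, E. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637.

[7] Gárciga Otero, R., Iusem, A., Svaiter, B.F. On two questions for Hybrid Proximal Point methods allowing for constant relative errors. Preprint, IMPA (2001).

[8] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* **29** (1991) 403-419.

[9] Gupta, C., Balakrishnan, S., Ramdas, A. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research* **22** (2021); arXiv:1908.01089.

[10] Han, D., He, B. A new accuracy criterion for approximate proximal point algorithms. *Journal of Mathematical Analysis and Applications* **263** (2001) 343-354.

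[11] Manselli, P., Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata* **38** (1991) 211-227.

[12] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle* **4** (1970) 154-158.

[13] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877-898.

[14] Sawyer, E. Boundedness of classical operators on classical Lorentz spaces. *Studia Mathematica* **96** (1990) 145-158.

[15] Solodov, M.V., Svaiter, B.F. A hybrid projection–proximal point algorithm. *Journal of Convex Analysis* **6** (1999) 59-70.

[16] Solodov, M.V., Svaiter, B.F. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis* **7** (1999) 323-345.

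[17] Widman, K.-O. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* **5** (1971) 299-308.
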